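# On-line Conversion Strategies with Few Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conversion strategy turns an on-line prediction algorithm with mistake bound $k$ into one that tolerates $r$ corrupted examples. The known strategies with $O(k+r)$ mistakes run exponentially many copies of the algorithm. We determine what can be achieved when the algorithm may be called only $Q$ times per trial. For all $k,r,Q\ge1$, the optimal number of mistakes is $\Theta(k+r+kr/\ln(2Q))$ for deterministic strategies and $\Theta(k+r+kr/\ln(2Qr))$ for randomized ones. Thus randomization is worth a factor of $r$ in calls. For randomized strategies we also find the exact leading term, $\max\{k,r\}/(1-(Qr)^{-1/\min\{k,r\}})$, whenever $Qr\to\infty$ and $\min\{k,r,\ln Q\}=o(\max\{k,r\})$. For deterministic strategies with one or two calls, the optimum is exactly $kr+k+r$.

**Keywords:** On-line learning, conversion strategies, malicious noise, mistake bounds, black-box reductions, random sampling, covering designs.

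## 1. Introduction

This paper concerns the on-line prediction of boolean outcomes in the presence of noise. In each trial an algorithm is shown an instance, guesses its outcome, and is then told the outcome. Performance is measured by the number of wrong guesses (Littlestone, 1988). Suppose that an algorithm $A$ makes at most $k$ mistakes on every sequence in a set $\Sigma$, and that an adversary replaces $r$ examples of such a sequence by arbitrary ones. Cesa-Bianchi, Freund, Helmbold and Warmuth (1996), and independently Auer and Long (1999), showed how to convert $A$ into an algorithm that makes $O(k+r)$ mistakes on the corrupted sequence.

These *conversion strategies* are expensive. They consult one copy of $A$ for each possible explanation of their past mistakes. For the strategy $C_{\rm bin}$ of Cesa-Bianchi *et al.*, the bound on the number of copies after $m$ mistakes is $\sum_{i\le\min\{k,r\}}\binom mi$. At the other extreme, one can run a single copy and restart it after every $k+1$ mistakes. This costs no more than running $A$, but its mistake bound is $kr+k+r$.

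We ask what lies between these extremes: how many mistakes must a conversion strategy make if it may call $A$ only $Q$ times per trial? We answer this up to absolute constants for all values of the parameters, and we find the leading constant for randomized strategies over most of the range.

The answer has three main consequences. First, a deterministic strategy with $O(k+r)$ mistakes needs exponentially many calls in $\min\{k,r\}$, and $2^{\min\{k,r\}}$ calls suffice however large the other parameter is. Second, every polynomial-time algorithm with mistake bound $k\ge2$ has a deterministic conversion, with overhead polynomial in $k$, that makes $O(k+kr/\ln k)$ mistakes for all $r$ at once. Third, randomization helps by much more than the customary factor of two. With one call per trial, restarting is the best deterministic strategy. A randomized strategy with one call makes about $kr/\ln r$ mistakes when $1\ll\ln r\ll k$, and about $r$ mistakes when $\ln r\gg k$.

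Later work on noisy sequences has mostly allowed unlimited computation. Ben-David, Pál and Shalev-Shwartz (2009) obtain regret bounds for $T$ trials from about $T^k$ copies of $A$. Alon *et al.* (2021) and Filmus, Hanneke, Mehalel and Moran (2023) find the optimal regret for a function class up to constants. Closer to our question, Attias, Hanneke and Ramaswami (2026) trade regret against calls to a consistency oracle for a class of VC dimension $d$. They reach near-optimal regret with $O(T^{d+1})$ calls, and their lower bound concerns $o(\sqrt T)$ calls in total. Geneson, Li and Tang (2025) cap the number of arithmetic operations per trial, and they state the bound $kr+k+r$. We know of no earlier matching bounds in terms of calls to $A$.

Our strategies rest on an old idea from the batch setting, which is to try many small subsamples in the hope that one is clean. It underlies information-set decoding (Prange, 1962) and RANSAC (Fischler & Bolles, 1981). It saves a logarithmic factor in PAC learning with malicious errors (Kearns & Li, 1993) and in approximating the nearest codeword (Berman & Karpinski, 2002; Alon, Panigrahy & Yekhanin, 2009). Updating an on-line learner at random times also appears in the fractional covers of Alon *et al.* (2021). Our setting adds two difficulties. The examples that a copy needs are its own mistakes, which depend on what it was given earlier. Also, the strategy must predict almost as well as its best copy while observing only $Q$ copies in each trial.

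Section 2 defines the model, states the results and presents the two strategies. Section 3 proves the lower bounds and matches them to the upper bounds. Section 4 lists what remains open.

**Notation.** An example is a pair $(x,y)\in X\times\{0,1\}$. A finite sequence $\boldsymbol s$ of examples is an *$r$-corrupted version* of $\boldsymbol s'$ if the two have equal length and differ in at most $r$ positions. Those positions are *corrupted* and the others are *clean*. We write $A_S(x)$ for the prediction of $A$ in state $S$ on instance $x$, and $S^{x,y}$ for its state after receiving $(x,y)$. A binomial random variable is denoted by $\mathrm{Bin}(n,p)$, and $f\sim g$ means $f/g\to1$.

The numbers $k,r,Q$ are positive integers, and

$$u=\max\{k,r\},\qquad v=\min\{k,r\},\qquad L=\ln(Qr),\qquad \mu=\frac{u}{1-e^{-L/v}},$$

where $\mu$ is defined only for $L>0$. For $x>0$ and $0\le\theta\le1$ we use

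$$\max\Big\{1,\frac1x\Big\}\le\frac1{1-e^{-x}}\le1+\frac1x,\qquad 1-e^{-\theta x}\ge\theta(1-e^{-x}). \tag{1}$$

In particular, $\max\{u,kr/L\}\le\mu\le u+kr/L$.

## 2. Conversion strategies with a budget of calls

We keep the assumptions of Cesa-Bianchi *et al.* (1996). The set $\Sigma$ is closed under taking subsequences. The algorithm $A$ is deterministic, is defined on all inputs, changes state only after a mistake, and makes at most $k$ mistakes on each sequence in $\Sigma$.

A conversion strategy has access to instances and states only through calls, and it refers to them by uninformative names. At first it holds only the initial state of $A$. In a *call* it names a state $S$ that it holds and an instance $x$ from the current or an earlier trial. It receives the bit $b=A_S(x)$ and a fresh name for $S^{x,1-b}$. The other successor is $S$ itself. A strategy has *budget* $Q$ if it makes at most $Q$ calls in each trial. Its memory and its other computations are unrestricted, and it may know $k$ and $r$. The strategies of Cesa-Bianchi *et al.* fit this model, with one call per copy.

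Let $\mathrm{Det}(k,r,Q)$ be the best mistake bound that a deterministic strategy with budget $Q$ can guarantee for all such $A$ and $\Sigma$ and all $r$-corrupted versions of sequences in $\Sigma$. Let $\mathrm{Rand}(k,r,Q)$ be the corresponding quantity for the expected number of mistakes of a randomized strategy on a sequence fixed in advance. Our main results are the following.

THEOREM 1 *For all $k,r,Q\ge1$, with absolute implied constants,*

$$\mathrm{Det}(k,r,Q)=\Theta\Big(k+r+\frac{kr}{\ln(2Q)}\Big),\qquad \mathrm{Rand}(k,r,Q)=\Theta\Big(k+r+\frac{kr}{\ln(2Qr)}\Big).$$

THEOREM 2 *Along any sequence of triples $(k,r,Q)$ with $Qr\to\infty$ and $\min\{k,r,\ln Q\}=o(\max\{k,r\})$,*

$$\mathrm{Rand}(k,r,Q)\sim\mu=\frac{\max\{k,r\}}{1-(Qr)^{-1/\min\{k,r\}}}.$$

The number $\mu$ solves $Qr(1-u/\mu)^v=1$. Roughly, it is the length $m$ at which a random $k$-subset of $m$ examples avoids $r$ given examples with probability $1/(Qr)$. It is asymptotic to $kr/\ln(Qr)$ when $L=o(v)$, and to $\max\{k,r\}$ when $v=o(L)$.

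THEOREM 3 *Along any sequence of triples with $Q\to\infty$ and $\ln Q=o(\min\{k,r\})$,*

$$(1-o(1))\frac{kr}{\ln Q}\le\mathrm{Det}(k,r,Q)\le(2+o(1))\frac{kr}{\ln Q}.$$

THEOREM 4 *For all $k,r\ge1$, $\mathrm{Det}(k,r,1)=\mathrm{Det}(k,r,2)=kr+k+r$.*

In the rest of this section we fix $\boldsymbol s'\in\Sigma$ and an $r$-corrupted version $\boldsymbol s$ of it. A *copy* is a stored state of $A$, and a fresh copy is in the initial state. When a copy has been called on $x_t$ and was wrong, we may *feed* it the example, which means replacing its state $S$ by $S^{x_t,y_t}$. This needs no further call. All our upper bounds use $A$ only through the following fact.

LEMMA 1 *A copy that is fed only clean examples is fed at most $k$ times. Once it has been fed $k$ times, it is correct on every later clean trial.*

**Proof:** Otherwise $\boldsymbol s'$ has a subsequence of length $k+1$ on which $A$ is wrong in every trial, and this subsequence belongs to $\Sigma$. ■

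For example, every copy discarded by the restarting strategy has been fed a corrupted example. Hence

$$\mathrm{Det}(k,r,1)\le r(k+1)+k. \tag{2}$$

### 2.1. *The conversion strategy $C_{\rm samp}$*

The randomized strategy, shown in Figure 1, keeps many groups of $Q$ copies and consults one group per trial. Each group is updated on only a small random fraction of the trials, so it meets few corrupted examples. There is room for almost $r$ groups, and one good copy among all of them is enough. This is the source of the factor $r$ in Theorem 1.

The weights are exponential, as in Littlestone and Warmuth (1994). Updating them from partial observations is in the spirit of prediction with limited advice (Seldin *et al.*, 2014).

> **Strategy $C_{\rm samp}$**
>
> **Input:** An algorithm $A$, integers $k,Q,a,z\ge1$, and reals $\varepsilon,\rho\in(0,1]$.
>
> 1. Let $K=k+a+z$, $G=\lceil\varepsilon/\rho\rceil$ and $N=GQ$.
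> 2. Begin an epoch by creating $G$ groups of $Q$ fresh copies. Give each copy $i$ a counter $c_i=0$ and an independent rate $\varphi_i$, uniform on $[0,1]$. Its weight $w_i$ is $(1+\varepsilon)^{-c_i}$ while $c_i<K$, and $0$ afterwards. Let $W_g$ be the current weight of group $g$, let $W=\sum_gW_g$, and let $\pi_g=W_g/W$.
> 3. In each trial $t$:
>
>    (A) Draw a group $g$ with probability $\pi_g$ and call its copies on $x_t$.
>
>    (B) Draw a copy $i$ of $g$ with probability $w_i/W_g$ and output its prediction. Receive $y_t$.
>
>    (C) With probability $\min\{1,\rho/\pi_g\}$, *audit* the group: for each copy $i$ of $g$ that was wrong, add 1 to $c_i$ and, independently with probability $\varphi_i$, feed it the example.
>
>    (D) If $W=0$, end the epoch and go to step 2.

*Figure 1.* The randomized conversion strategy.

We first bound the cost of an epoch, and then the probability that it ends.

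LEMMA 2 *Given the history before an epoch, the expected number of mistakes in the epoch is at most $(1+2\varepsilon)B/\rho$, where $B=(1+\varepsilon)(K+\varepsilon^{-1}\ln N)$.*

**Proof:** In a given trial, let $e_g$ be the fraction of $W_g$ held by copies whose prediction is wrong. Given the past, a mistake has probability $\sum_g\pi_ge_g$, and group $g$ is audited with probability $\min\{\pi_g,\rho\}$. Since $\pi_g=\min\{\pi_g,\rho\}\max\{1,\pi_g/\rho\}$, the expected number of mistakes equals the expectation of

$$Z=\sum_{\text{audits}}e_g\max\{1,\pi_g/\rho\},$$

where each term refers to the audited group at the time of the audit.

An audit multiplies $W$ by at most $\exp(-\frac{\varepsilon}{1+\varepsilon}\pi_ge_g)$. Initially $W=N$, and just before the last audit of the epoch $W\ge(1+\varepsilon)^{-(K-1)}$. Therefore

$$\sum_{\text{audits}}\pi_ge_g\le1+\frac{1+\varepsilon}{\varepsilon}\big(\ln N+(K-1)\ln(1+\varepsilon)\big)\le B.$$

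The same argument applied to $W_g$ shows that the sum of $e_g$ over the audits of any one group is at most $B$.

If $G=1$, then $\pi_g=1$ and $Z\le B/\rho$. If $G\ge2$, then $G\le2\varepsilon/\rho$ and $Z\le GB+B/\rho\le(1+2\varepsilon)B/\rho$. ■

LEMMA 3 *Given the history before an epoch, the probability that it ends in step 3(D) is at most*

$$\delta=e^{-\lambda N}+\Pr[\mathrm{Bin}(r,\rho)\ge a],\qquad\text{where }\ \lambda=\frac1a\binom{k+z}{k}\Big/\binom Kk.$$

**Proof:** The mistakes of a copy depend on its earlier coin flips, so we draw these flips in advance. Give each copy, besides its rate $\varphi$, two sequences $U_1,U_2,\dots$ and $V_1,V_2,\dots$ of independent uniform numbers in $[0,1]$. The $j$th time its counter increases on a corrupted trial, feed it if $U_j<\varphi$. The $j$th time this happens on a clean trial, feed it if $V_j<\varphi$. This does not change the distribution of the run.

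Call a copy *lucky* if $U_1,\dots,U_{a-1}$ all exceed $\varphi$ and at least $k$ of $V_1,\dots,V_{k+z}$ are below $\varphi$. This event involves $K$ independent uniform numbers. It says that $\varphi$ is the least of the $a$ numbers $\varphi,U_1,\dots,U_{a-1}$, and that the $k$ least of all $K$ numbers are $V$'s. These two conditions are independent, so a copy is lucky with probability $\lambda$. Different copies are independent, so none is lucky with probability at most $e^{-\lambda N}$.

Now condition on all the rates and sequences, and fix a lucky copy. In every trial its group is audited with conditional probability at most $\rho$. Except with probability $\Pr[\mathrm{Bin}(r,\rho)\ge a]$, the group is therefore audited on at most $a-1$ corrupted trials. In that case the copy is never fed a corrupted example. By Lemma 1, its counter increases on at most $k+z$ clean trials. The counter thus stays below $K$, and $W$ stays positive. ■

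If $\delta<1$, the expected number of epochs is at most $1/(1-\delta)$. The two lemmas give

$$\mathrm{Rand}(k,r,Q)\le\frac{(1+\varepsilon)(1+2\varepsilon)}{1-\delta}\cdot\frac{K+\varepsilon^{-1}\ln N}{\rho}. \tag{3}$$

Choosing $\rho=\min\{1,L^2/r\}$ and tuning $a$ and $z$ yields the following bound. The calculation is in Appendix A.

THEOREM 5 *There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1/4]$ and all $k,r,Q$ with $L$ large enough in terms of $\varepsilon$ alone,*

$$\mathrm{Rand}(k,r,Q)\le(1+c\varepsilon)\big(\mu+v+L/\varepsilon\big).$$

### 2.2. *The conversion strategy $C_{\rm sched}$*

The deterministic strategy keeps $Q$ copies and replaces the coins by a fixed schedule, indexed by the strategy's own mistakes. A copy votes only when the schedule allows it to be fed. The copies are thus *specialists* in the sense of Blum (1997) and Freund, Schapire, Singer and Warmuth (1997), and we use a weight update of their kind. The schedule is a covering design, obtained by the usual greedy method (see Lovász, 1975).

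LEMMA 4 *For every integer $q\ge4$ there is a $Q_0(q)$ such that the following holds for all $Q\ge Q_0(q)$ and all integers $h\ge1$. There are an integer $m\le q(h+\lceil q\ln Q\rceil)$ and sets $T_1,\dots,T_Q\subseteq\{1,\dots,m\}$, each of size at least $h$, such that every set of at most $(q-3)\ln Q$ points is disjoint from some $T_i$.*

**Proof:** Let $b=\lceil q\ln Q\rceil$, $n=qb$ and $\ell=\lfloor(q-3)\ln Q\rfloor\le b$. In a set of $n$ points, the fraction of $b$-subsets that avoid a given $\ell$-subset is

$$\prod_{j=0}^{\ell-1}\Big(1-\frac b{n-j}\Big)\ge\Big(1-\frac1{q-1}\Big)^{\ell}\ge e^{-\ell/(q-2)}\ge Q^{-1+1/(q-2)}.$$

By averaging, we can choose $Q$ sets of size $b$ in turn so that each avoids at least this fraction of the $\ell$-subsets not yet avoided. At most $2^n\exp(-Q^{1/(q-2)})$ of the $\ell$-subsets remain, and this is less than 1 for large $Q$. Finally, replace every point by $\lceil h/b\rceil$ points. ■

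For fixed $q$ we have $2^n=Q^{O(1)}$, so this construction takes time polynomial in $Q$ and $h$. The strategy is shown in Figure 2. It does not need to know $r$.

> **Strategy $C_{\rm sched}$**
>
> **Input:** An algorithm $A$ and integers $k\ge1$, $q\ge4$ and $Q\ge Q_0(q)$.
>
> 1. Let $h=\lfloor2k+2\sqrt{k\ln Q}+2\ln Q\rfloor+1$ and $\gamma=1-2k/h$. Take $m$ and $T_1,\dots,T_Q$ from Lemma 4.
> 2. Begin an epoch by creating $Q$ fresh copies of weight 1 and setting $j=1$.
> 3. In each trial $t$:
>
>    (A) Call on $x_t$ every copy $i$ with $j\in T_i$. Output their weighted majority, or 0 in case of a tie. Receive $y_t$.
>
>    (B) If the output was wrong, feed each called copy that was wrong and multiply its weight by $1-\gamma$, multiply the weight of each other called copy by $1+\gamma$, and add 1 to $j$.
>
>    (C) If $j>m$, the epoch is complete. Go to step 2.

*Figure 2.* The deterministic conversion strategy.

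THEOREM 6 *For all $q\ge4$ and $Q\ge Q_0(q)$, with $h$ as in Figure 2,*

$$\mathrm{Det}(k,r,Q)\le q\big(h+\lceil q\ln Q\rceil\big)\Big(1+\frac r{(q-3)\ln Q}\Big).$$

**Proof:** Each epoch has at most $m$ mistakes, so it suffices to show that a complete epoch contains more than $(q-3)\ln Q$ corrupted trials. Suppose that one does not. By Lemma 4 there is an $i$ such that, for every $j\in T_i$, the $j$th mistake of the epoch occurs on a clean trial.

By Lemma 1, copy $i$ is wrong on at most $k$ of these trials. Its final weight is therefore at least $(1-\gamma)^k(1+\gamma)^{h-k}$. The logarithm of this number is

$$\frac h2\big[(1-\gamma)\ln(1-\gamma)+(1+\gamma)\ln(1+\gamma)\big]\ge\frac{h\gamma^2}2=\frac{(h-2k)^2}{2h}>\ln Q.$$

The last step holds because $h-2k>\ln Q+\sqrt{\ln^2Q+4k\ln Q}$.

However, in every update the called copies that were wrong weigh at least as much as those that were right. So the total weight never exceeds its initial value $Q$, a contradiction. ■

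## 3. Lower bounds

### 3.1. *Lower bounds based on a hidden hyperplane*

The bounds of this subsection hold for one fixed, familiar algorithm. Let $X=\mathbb R^{k+1}$, and let $\Sigma$ consist of the sequences labeled by the indicator function of a hyperplane through the origin. The *span algorithm* stores a list of vectors, initially empty, and predicts 1 exactly on their span. It appends $x$ after wrongly predicting 0 on $x$, and otherwise keeps its state. It makes at most $k$ mistakes on any sequence in $\Sigma$.

THEOREM 7 *For all $k,r,Q\ge1$ and $\varepsilon\in(0,1/2]$:*

1. $\mathrm{Det}(k,r,Q)\ge\mathrm{Rand}(k,r,Q)\ge k+r$.
2. $\mathrm{Rand}(k,r,Q)\ge(1-\varepsilon)\left\lfloor\dfrac{(1-\varepsilon)u}{1-e^{-\Lambda/v}}\right\rfloor$, *where* $\Lambda=\ln(12Qr/\varepsilon^2)$.
3. $\mathrm{Det}(k,r,Q)\ge\left\lfloor\dfrac{(1-\varepsilon)^2kr}{\ln(Q/\varepsilon^2)}\right\rfloor$.

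*These bounds hold even if $A$ is the span algorithm, the noise only changes outcomes from 0 to 1, and unused calls may be saved for later trials.*

We place the instances in general position, apart from those on the target hyperplane. The calls then reveal nothing until the strategy brings together $k+1$ points of that hyperplane. This is the event that RANSAC waits for in subspace recovery (Hardt & Moitra, 2013; Arias-Castro & Wang, 2017). Hiding a dependency in a uniform matroid is a standard device in oracle lower bounds (Jensen & Korte, 1982). To get the right argument inside the logarithm, we also use the fact that a state must be built one call at a time.

Define the *generic run* of a strategy on outcomes $y_1,\dots,y_T$ as follows. Each state name carries a list of trial numbers, which is empty for the initial state. A list of length $k+1$ is *full*. Consider a call on list $I$ and the instance of trial $j$. If $j\in I$ or $I$ is full, the answer is 1 and the new name carries $I$. Otherwise the answer is 0 and the new name carries $I$ followed by $j$. This run depends only on the outcomes and on the strategy's coins.

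LEMMA 5 *For every $P\subseteq\{1,\dots,T\}$ there are a hyperplane $H$ and instances $x_1,\dots,x_T$, with $x_t\in H$ exactly when $t\in P$, that have the following property. For any outcomes and coins, if the generic run produces no full list contained in $P$, then the run with the span algorithm on these instances coincides with the generic run.*

**Proof:** Fix $H$. First choose the points indexed by $P$, each in $H$ and outside the span of any $k-1$ or fewer earlier points. Then choose the others, each outside $H$ and outside the span of any $k$ or fewer earlier points. This is possible because a real vector space is not a finite union of proper subspaces.

Any $k$ or fewer of the points are now independent, and so are any $k+1$ whose indices are not all in $P$. Hence every list produced in the generic run indexes independent vectors. By induction on the calls, every generic answer is the answer of the span algorithm. ■

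LEMMA 6 *Let $d=k+1-\lfloor\varepsilon k\rfloor$. The full lists produced in a generic run of $T$ trials have at most $QT/(\varepsilon k)$ distinct prefixes of length $d$.*

**Proof:** For each such prefix, the run produced lists of lengths $d,\dots,k+1$ that begin with it. These are more than $\varepsilon k$ lists, and distinct prefixes give distinct lists. Each call produces at most one new list. ■

**Proof of Theorem 7:** Given the outcomes, let $Y=\{t:y_t=1\}$. We shall choose a set $E$ of at most $r$ trials and apply Lemma 5 with $P=Y\setminus E$. The resulting sequence is an $r$-corrupted version of the one labeled by $H$.

For parts 1 and 2, fix an integer $n\ge k+r$. Draw the outcomes by fair coin flips, and stop at the trial $T$ of the $n$th outcome 1. Then $\mathbf E[T]=2n$ and $\mathbf E[T^2]=4n^2+2n\le6n^2$. In the generic run, $y_t$ is independent of the $t$th prediction and of the event $T\ge t$. That run therefore makes $\mathbf E[T]/2=n$ mistakes in expectation. Let $E$ be a uniformly random $r$-subset of $Y$, drawn independently of the strategy's coins.

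If $n=k+r$, then $|P|=k$ and no full list lies in $P$. The two runs coincide, and averaging over the sequences proves part 1.

For part 2, let $n=\lfloor(1-\varepsilon)u/(1-e^{-\Lambda/v})\rfloor$. By part 1 we may assume $n\ge k+r$. The probability that $E$ misses a given $d$-subset of $Y$ is

$$\binom{n-d}{r}\Big/\binom nr\le\min\Big\{\Big(1-\frac dn\Big)^r,\Big(1-\frac rn\Big)^d\Big\}\le\Big(1-\frac{(1-\varepsilon)u}n\Big)^v\le e^{-\Lambda}.$$

The middle step uses $d\ge(1-\varepsilon)k$ and, when $u=r$, the inequality $(1-x)^{1-\varepsilon}\le1-(1-\varepsilon)x$.

By Lemmas 5 and 6, given the outcomes and coins, the two runs differ with probability at most $QTe^{-\Lambda}/(\varepsilon k)$. When they differ, at most $T$ mistakes are lost. By (1) we have $n\le u+uv/\Lambda\le2kr$. The expected number of mistakes in the actual run is thus at least

$$n-\frac{6n^2Qe^{-\Lambda}}{\varepsilon k}\ge n\Big(1-\frac{12Qr\,e^{-\Lambda}}{\varepsilon}\Big)=(1-\varepsilon)n.$$

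For part 3, let $T$ be the stated bound. Then $T\le kr$, and by part 1 we may assume $T>r$. Generate the generic run of a deterministic strategy by making each outcome the opposite of the prediction. It suffices to find at most $r$ trials that meet all the prefixes counted in Lemma 6.

Select each trial independently with probability $(1-\varepsilon)r/T$, and then add one trial from each prefix that was missed. The expected size of the resulting set is at most

$$(1-\varepsilon)r+\frac{QT}{\varepsilon k}\,e^{-(1-\varepsilon)^2kr/T}\le(1-\varepsilon)r+\frac{\varepsilon T}k\le r.$$

So a suitable $E$ exists, and by Lemma 5 the strategy is wrong in all $T$ trials. ■

The two arguments show where the factor $r$ comes from. Against a deterministic strategy the adversary can afford to miss about $\varepsilon r$ prefixes, because it knows them and can corrupt each one separately. Against a randomized strategy it must hit them all without seeing them.

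### 3.2. *Strategies with one or two calls*

For the exact bound we construct the algorithm $A$ as well as the sequence. The idea is to make the two calls of a trial disagree, so that only one of them can lead to a useful new state.

**Proof of Theorem 4:** By (2), it suffices to force $T=(k+1)(r+1)-1$ mistakes from a deterministic strategy with budget 2. Let $X=\{0,1,\dots,T\}$ and $x_t=t$. The states of $A$ are sequences of examples. The initial state is empty, and $A$ appends each example on which it is wrong.

We define the predictions of $A$ while simulating the strategy. A pair $(S,j)$ that was called before gets the same answer again. A new pair for which $y_j$ has been announced gets the answer $y_j$. The remaining new pairs in trial $t$, of which there are at most two, get the answers 0 and 1 in that order. Each outcome is the opposite of the strategy's prediction. After trial $T$, put $y_0=0$ and set $A_S(j)=y_j$ for all pairs that were never called.

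For each $t\ge1$ there is now at most one state $S$ with $A_S(t)\ne y_t$. So the states reachable by examples of the form $(t,y_t)$ make up a rooted tree in which each $t$ labels at most one edge. Since $T<(k+1)(r+1)$, at most $r$ edges at the root begin a path of length $k+1$.

Replace the examples labeling those edges by $(0,0)$, and let $\Sigma$ be the set of subsequences of the resulting sequence. On a sequence in $\Sigma$, the mistakes of $A$ trace a path from the root that begins with none of those edges. Hence $A$ makes at most $k$ mistakes on $\Sigma$, while the strategy makes $T$ mistakes on an $r$-corrupted version of a sequence in $\Sigma$. ■

### 3.3. *Matching the bounds*

**Proof of Theorem 1:** The lower bounds follow from Theorem 7 with $\varepsilon=1/2$.

For the upper bounds, replace $Q$ by $\min\{Q,\lceil e^u\rceil\}$. This changes the claimed expressions by at most a constant factor, and it ensures $\ln Q\le L=O(u)$. Theorem 6 with $q=4$ now gives $O(k+r+kr/\ln Q)$ once $Q$ exceeds an absolute constant. Theorem 5 with $\varepsilon=1/4$ gives $O(k+r+kr/L)$ once $L$ exceeds an absolute constant. Below these thresholds, (2) suffices. ■

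**Proof of Theorem 2:** The hypotheses imply $u\to\infty$, and so $\mu\to\infty$. For fixed $\varepsilon$ we have $\Lambda\sim L$ in part 2 of Theorem 7. By (1), $\liminf\mathrm{Rand}/\mu\ge(1-\varepsilon)^2$, and $\varepsilon$ is arbitrary.

For the upper bound, replace $Q$ by $\min\{Q,\lceil e^{\sqrt{uv}}\rceil\}$. Along the terms that change we have $\ln Q\ge v$, so $v=o(u)$ by hypothesis. For these terms $L/v\to\infty$ both before and after the change, and both values of $\mu$ are asymptotic to $u$.

After the change we have $L\to\infty$ and $L=o(u)$ along the whole sequence. Hence $L=o(\mu)$ and $v\le\mu L/u=o(\mu)$. Theorem 5 gives $\limsup\mathrm{Rand}/\mu\le1+c\varepsilon$ for every $\varepsilon\in(0,1/4]$. ■

**Proof of Theorem 3:** The lower bound is part 3 of Theorem 7, with $\varepsilon$ fixed and arbitrarily small. For fixed $q$ we have $h+\lceil q\ln Q\rceil\sim2k$ and $r/\ln Q\to\infty$. The bound of Theorem 6 is therefore asymptotic to $\frac{2q}{q-3}\cdot\frac{kr}{\ln Q}$, and $q$ is arbitrary. ■

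## 4. Conclusions

We have determined the trade-off between calls and mistakes in making an on-line algorithm robust to noise. Until the bound reaches $O(k+r)$, a budget of $Q$ calls improves on restarting by a factor of order $\ln(2Q)$, or of order $\ln(2Qr)$ with randomization. The lower bounds concern strategies that use $A$ as a black box. They leave room for better algorithms that exploit the structure of a particular problem.

Two leading constants remain undetermined. Theorem 3 places the deterministic constant only between 1 and 2. Theorem 2 does not cover bounded $Qr$, or the case where $k$ and $r$ are comparable and $Q$ is at least exponential in them. There is also a question about memory. The strategy $C_{\rm sched}$ stores $Q$ states, whereas $C_{\rm samp}$ stores up to $Qr$. We do not know whether the gain from randomization requires the additional states.

## Appendix A

### Proof of Theorem 5

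Throughout, $L$ is large in terms of $\varepsilon$. Let $M=(1-\varepsilon)L$ and $\rho=\min\{1,L^2/r\}$. Put $a=r+1$ if $\rho=1$, and $a=\lceil(1+\varepsilon)L^2\rceil$ otherwise. Let

$$z=\Big\lceil\min\Big\{\frac a{e^{M/k}-1},\ \frac k{e^{M/a}-1}\Big\}\Big\rceil.$$

Then $a\le2L^2$ and $\varepsilon e^L/L^2\le N\le e^L$.

We first bound $\delta$. By the choice of $z$,

$$a\lambda=\prod_{j=1}^k\frac{z+j}{z+a+j}=\prod_{j=1}^a\frac{z+j}{z+k+j}\ge\max\Big\{\Big(\frac z{z+a}\Big)^k,\Big(\frac z{z+k}\Big)^a\Big\}\ge e^{-M}.$$

Hence $\lambda N\ge\varepsilon e^{\varepsilon L}/(2L^4)$. The probability that $\mathrm{Bin}(r,\rho)\ge a$ is zero if $\rho=1$. Otherwise it is at most $(\varepsilon L)^{-2}$ by Chebyshev's inequality. Thus $\delta\le\varepsilon$.

By (3), it remains to show that

$$(K+L/\varepsilon)/\rho\le(1+O(\varepsilon))(\mu+v+L/\varepsilon). \tag{A.1}$$

The definition of $z$ gives

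$$K\le1+\min\Big\{k+\frac a{1-e^{-M/k}},\ \ a+\frac k{1-e^{-M/a}}\Big\}. \tag{A.2}$$

We use the first entry of the minimum when $r\ge k$ and the second when $r<k$.

**Case $\rho<1$.** Here $1/\rho=r/L^2$ and $a/\rho\le(1+2\varepsilon)r$. Since $kr/L\le\mu$ and $r\le\mu$,

$$\frac{1+k+L/\varepsilon}{\rho}\le\frac{(2+1/\varepsilon)\mu}{L}\le\varepsilon\mu.$$

If $r\ge k$, then (A.2) and (1) give

$$\frac{K-1-k}\rho\le\frac{(1+2\varepsilon)r}{1-e^{-M/k}}\le\frac{1+2\varepsilon}{1-\varepsilon}\,\mu.$$

If $r<k$, they give

$$\frac{K-1-k}\rho\le\frac{a+ka/M}\rho\le(1+2\varepsilon)\Big(v+\frac\mu{1-\varepsilon}\Big).$$

In both cases (A.1) follows.

**Case $\rho=1$.** Here $a=r+1$. If $r\ge k$, then (A.2) and (1) give

$$K\le2+v+\frac vM+\frac\mu{1-\varepsilon}.$$

If $r<k$, then

$$K\le2+v+\frac k{1-e^{-M/(r+1)}}\le2+v+\frac\mu{1-2\varepsilon}.$$

For $r\ge1/\varepsilon$, the last step follows from (1) and $M/(r+1)\ge(1-2\varepsilon)L/r$. For $r<1/\varepsilon$, it follows from $e^{-M/(r+1)}\le\varepsilon$ and $k\le\mu$. Since $2\le L$ and $1/M\le\varepsilon$, inequality (A.1) holds again. ■
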